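# Limits of tractability for a bilevel matroid problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bilevel matroid problem a leader pays a linear penalty for raising the weights of a follower, who then selects a base of maximum weight. Fanghänel showed that local optimality can be tested in polynomial time for every matroid. For the optimistic case we determine how far this result extends in two directions: to computing global solutions, and to testing local optimality when weights may also be lowered. If a single weight may be lowered, the local test is coNP-complete for planar graphs, and for general matroids it needs exponentially many independence queries. Consider a minor-closed class of matroids represented over a fixed finite field. Unless P = NP, each of the two extensions is polynomial on this class exactly when the class omits the matroid of some planar graph. For graphs with $n$ edges and fixed treewidth $t\ge4$ we compute a global solution with $\mathcal O(n^{t+1})$ operations, whereas the Strong Exponential Time Hypothesis excludes $\mathcal O(n^{t-1-\varepsilon})$. For binary matroids with a given decomposition of width $t$ the local test takes time $2^{\mathcal O(t^2)}n^{\mathcal O(1)}$, and the order $t^2$ is optimal under the Exponential Time Hypothesis.

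**Keywords** Bilevel programming · Matroids · Local optimality · Branch-width · Lower bounds

## 1 Introduction

In a bilevel program a leader fixes some data of an optimization problem, a follower solves that problem, and the follower's solution enters the payoff of the leader. Such programs are hard even locally. Already for linear data it is NP-hard to check local optimality (Vicente et al. 1994) and to find a point near a local solution (Prokopyev and Ralphs 2024).

Fanghänel (2011) found an exception. In her model the follower solves a weighted matroid problem on $n$ elements, and the leader may raise the weights at a linear penalty. She showed that $\mathcal O(n^2)$ independence tests decide local optimality, whatever the matroid and the penalty coefficients are. Her theorem has two restrictions: it concerns local solutions only, and no weight may be lowered. We ask for which matroids these restrictions can be removed, and at what price.

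Several related models have been studied. Gassner (2009) gives hardness results for network problems in which the leader modifies the objective of the follower. Buchheim et al. (2022) relate a bilevel spanning tree problem with a discrete leader to Steiner forests. Bérczi et al. (2025) treat inverse matroid problems with subset constraints. Closest in spirit is the work of Cardinal et al. (2013) on a spanning tree game in which the leader collects revenue. That game is NP-hard on planar graphs and polynomial for bounded treewidth. In view of these papers, NP-hardness of the global problem for general graphs is to be expected. We know of no earlier classification of the tractable matroid classes for Fanghänel's model, and of no lower bounds for it in terms of width.

Sections 2 and 3 contain the model and its optimality criteria. In Sect. 4 we treat matroids over a fixed finite field with a decomposition of width $t$. If the follower has $p$ distinct weights, a global solution is found with $2^{\mathcal O(t^2)}p^{t}n+\mathcal O(n^4)$ operations.

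The main results are the lower bounds in Sect. 5. Both extensions are hard for planar graphs, and this yields a dichotomy for minor-closed classes over a finite field. The finite field cannot be dispensed with. Finally, under the usual exponential time hypotheses, neither $2^{\mathcal O(t^2)}$ nor $p^t$ can be improved substantially.

## 2 Formulation of the problem

Let $\mathcal M$ be a matroid on a set $E$ of $n\ge2$ elements, with closure operator $\operatorname{cl}$. We are given rational vectors $w^F>0$, $w^L$ and $c>0$, indexed by $E$. We are also given the set $E^-\subseteq E$ of elements whose weight may be lowered. A vector $x\in\mathbb R^E$ is *admissible* if $x_e\ge0$ for all $e\notin E^-$.

Let $\Psi(x)$ be the set of bases of maximum weight with respect to $w^F+x$. The leader maximizes the optimistic solution function
$$\phi_o(x)=\max_{I\in\Psi(x)}w^L(I)-\pi(x),\qquad \pi(x)=\sum_{e\in E}c_e|x_e|,$$
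over all admissible $x$. A base attaining the inner maximum is a *response* to $x$. For $E^-=\emptyset$ this is the problem of Fanghänel (2011), since for positive weights every maximum independent set is a base.

We study two tasks.

- **GLOBAL:** compute an admissible global maximizer of $\phi_o$.
- **LOCAL:** decide whether a given admissible rational point is a local maximizer of $\phi_o$, that is, a *local optimistic solution*.

Fanghänel's algorithm solves LOCAL for $E^-=\emptyset$. All our lower bounds for GLOBAL hold for $E^-=\emptyset$, and our algorithms allow any $E^-$.

We use two standard consequences of the greedy algorithm (see Schrijver 2003; Fanghänel 2011, Sect. 3).

**Lemma 1** *Let $y\in\mathbb R^E$.*

1. *A set $I$ is a $y$-maximum base if and only if $|I|$ is the rank of $\mathcal M$ and $q\in\operatorname{cl}\{e\in I:y_e\ge y_q\}$ for every $q\in E$. In particular, $I$ remains maximum if one nondecreasing function is applied to all entries of $y$.*
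2. *Let $A_1\subset A_2\subset\cdots$ be the nonempty sets of the form $\{e:y_e\ge\theta\}$, and let $A_0=\emptyset$. The $y$-maximum bases are the bases of the direct sum of the minors $(\mathcal M|A_i)/A_{i-1}$.*

For $y=w^F+x$ we write $\mathcal M(x)$ for this direct sum.

Two of our bounds rest on hypotheses of Impagliazzo and Paturi (2001) about formulas with $N$ variables. The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT cannot be solved in time $\mathcal O(2^{\delta N})$. The strong version (SETH) says that there is no $\delta<1$ such that $d$-SAT can be solved in time $\mathcal O(2^{\delta N})$ for every $d$.

## 3 Optimality criteria

First we reduce both tasks to finite problems.

**Lemma 2** *Let $\Theta$ be the set of values of $w^F$. Then $\phi_o$ attains its maximum at an admissible point $x$ with $w^F+x\in\Theta^E$.*

*Proof* Let $x$ be admissible, with response $I$, and let $y=w^F+x$. Choose $\xi$ uniformly from $(0,1)$ and define $\rho:\mathbb R\to\Theta$ as follows. Numbers outside $[\min\Theta,\max\Theta]$ go to the nearer end, and members of $\Theta$ are fixed. A number $z$ between consecutive values $\theta<\theta'$ goes to $\theta'$ if $z-\theta>\xi(\theta'-\theta)$, and to $\theta$ otherwise.

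The map $\rho$ is nondecreasing and fixes $\Theta$. Hence $x'=\rho(y)-w^F$ is admissible, and $I\in\Psi(x')$. Each function $|z-w^F_e|$ is affine between consecutive values of $\Theta$, so the expectation of $\pi(x')$ is at most $\pi(x)$. Thus one of the finitely many points in the statement is at least as good as $x$. □

For an admissible $x$ define the one-sided derivatives of the penalty by
$$\sigma_e(\delta)=\begin{cases}c_e\delta&\text{if }x_e>0,\\ -c_e\delta&\text{if }x_e<0,\\ +\infty&\text{if }x_e=0,\ \delta<0,\ e\notin E^-,\\ c_e|\delta|&\text{otherwise,}\end{cases}$$
and put $\sigma(d)=\sum_e\sigma_e(d_e)$.

**Theorem 1** *An admissible point $x$ fails to be a local optimistic solution if and only if there are $d\in\{-1,0,1\}^E$ with $\sigma(d)<0$ and a base $I$ of $\mathcal M(x)$ that is both $w^L$-maximum and $d$-maximum in $\mathcal M(x)$.*

*Proof* For all sufficiently small $d\in\mathbb R^E$, the set $\Psi(x+d)$ consists of the $d$-maximum bases of $\mathcal M(x)$. Moreover, $x+d$ is admissible exactly if $\sigma(d)<\infty$, and then $\pi(x+d)=\pi(x)+\sigma(d)$. So a pair $(d,I)$ as in the statement gives $\phi_o(x+\varepsilon d)>\phi_o(x)$ for all small $\varepsilon>0$.

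Conversely, suppose that there are arbitrarily small $d$ with $x+d$ admissible and $\phi_o(x+d)>\phi_o(x)$. Take one for which $|\sigma(d)|$ is smaller than every positive difference between the $w^L$-weights of two bases. The response $I$ to $x+d$ is $d$-maximum in $\mathcal M(x)$. The improvement forces $I$ to be $w^L$-maximum there, and it forces $\sigma(d)<0$.

For $\theta>0$ let $d^\theta_e=\operatorname{sign}d_e$ if $|d_e|>\theta$, and $d^\theta_e=0$ otherwise. By Lemma 1, $I$ is $d^\theta$-maximum in $\mathcal M(x)$. Since $\sigma(d)=\int_0^\infty\sigma(d^\theta)\,d\theta$, some $\sigma(d^\theta)$ is negative. □

Three of our constructions have a common form. A *two-level instance* has a nonempty set $H\subset E$ such that $w^F=2$ on $H$, $w^F=1$ elsewhere, and no $w^L$-maximum base of $\mathcal M$ meets $H$. Let $W$ be the $w^L$-weight of these bases, and call their subsets *preferred*. Let $x^H$ be the point with entries $-1$ on $H$ and $0$ elsewhere, and put
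$$\mu=\min\{c(S): S\text{ preferred},\ H\subseteq\operatorname{cl}S\}.$$

**Corollary 1** *For a two-level instance the following holds.*

1. *Let $H\subseteq E^-$. Then $x^H$ is a local optimistic solution if and only if $c(S)\ge c(H\cap\operatorname{cl}S)$ for all preferred $S$. For $H=\{q\}$ this means $\mu\ge c_q$.*
2. *Let $E^-=\emptyset$, and let all entries of $w^L$ be integer multiples of $c(E)$. Then $\max\phi_o=W-\mu$, and every maximizer has penalty $\mu$.*

*Proof* 1. We have $\mathcal M(x^H)=\mathcal M$. If $S$ violates the inequality, apply Theorem 1 to the incidence vector $d$ of $S\cup(H\cap\operatorname{cl}S)$ and a preferred base containing $S$. Conversely, given $(d,I)$ as in Theorem 1, put $S=\{e\in I:d_e=1\}$. Every $q\in H$ with $d_q=1$ lies in $\operatorname{cl}S$. Hence $0>\sigma(d)\ge c(S)-c(H\cap\operatorname{cl}S)$.

2. Let $S$ attain $\mu$. Raising the weights on $S$ by one makes every preferred base containing $S$ optimal for the follower. This gives the value $W-\mu$.

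Now let $x\ge0$ have response $I$. If $I$ is preferred, then $\{e\in I:x_e\ge1\}$ spans $H$ by Lemma 1, so $\pi(x)\ge\mu$. Otherwise $\phi_o(x)\le W-c(E)<W-\mu$. □

**Example 1** Take a path $v_1v_2v_3v_4v_5$ whose edges have $w^L=1$ and $c=1$. Add the edge $v_2v_4$ with $w^L=2$ and $c=5$, and the edge $q=v_1v_5$ with $w^L=0$. Let $H=E^-=\{q\}$.

Every preferred tree contains the path $v_1v_2v_4v_5$. Thus $\mu=7$, and $x^H$ is locally optimal exactly for $c_q\le7$. The cheaper path through $v_3$ is of no use, because it has the chord $v_2v_4$. In contrast to the case $E^-=\emptyset$, the answer depends on $c$.

**Remarks**

1. By Theorem 1, LOCAL is in coNP whenever independence can be tested in polynomial time.
2. Lowering weights adds nothing in the pessimistic case, where the inner maximum in $\phi_o$ is replaced by a minimum. Any $I\in\Psi(x)$ becomes the only optimal base after a small raise on $I$. So at a local pessimistic solution $w^L$ is constant on $\Psi(x)$. Then $x$ minimizes $\pi$ locally, and $x=0$, as in Fanghänel (2011, Theorem 5).

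## 4 Matroids of bounded width

Fix a finite field $\mathbb F$. In this section the elements of $E$ are the columns of a matrix over $\mathbb F$ with at most $n$ rows.

**Definition 1** A *decomposition* is a rooted binary tree whose leaves are the elements of $E$. For a node $\tau$ let $E_\tau$ be the set of leaves in its subtree, and put
$$V_\tau=\operatorname{span}E_\tau,\qquad B_\tau=V_\tau\cap\operatorname{span}(E\setminus E_\tau).$$
The children of an inner node $\tau$ are indexed by $1$ and $2$, and we put $D_\tau=B_1+B_2$. The *width* of the decomposition is the largest dimension of a space $D_\tau$.

This is a form of the matroid tree-width of Hliněný and Whittle (2006). The *branch-width* is the minimum of $1+\max_\tau\dim B_\tau$ over all decompositions. Hence branch-width $b$ gives width less than $2b$.

A graph of treewidth $t$, represented by its incidence matrix over $\mathrm{GF}(2)$, has a decomposition of width at most $t$. To see this, make a tree decomposition binary and give each edge a leaf of its own. Then $D_\tau$ consists of vectors of even weight supported on the bag of $\tau$, which has at most $t+1$ vertices.

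At every inner node we have
$$V_1\cap V_2=B_1\cap B_2,\qquad B_\tau\subseteq D_\tau.\tag{1}$$
The equation is immediate. For the inclusion write $v\in B_\tau$ as $v_1+v_2$ with $v_i\in V_i$. Then $v_1=v-v_2$ lies in $\operatorname{span}(E\setminus E_1)$, so $v_1\in B_1$. Likewise $v_2\in B_2$.

We solve the following auxiliary problem. Given a set $\Theta$ of $p$ numbers and profits $g_e(\theta,i)\in\mathbb Q\cup\{-\infty\}$, find
$$\max\Big\{\sum_{e\in E}g_e\big(y_e,|I\cap\{e\}|\big):\ y\in\Theta^E,\ I\text{ a $y$-maximum base}\Big\}.\tag{AP}$$

For families $Y,Z$ of weighted vectors write $Y\preceq Z$ if every member of $Y$ is spanned by those members of $Z$ whose weight is at least its own. This relation is transitive. By Lemma 1, the constraint in (AP) says that $|I|$ is the rank and $E\preceq I$.

A *state* at $\tau$ is a pair $(X,Y)$ of families with weights in $\Theta$ whose vectors together form a basis of $B_\tau$. Here $X$ describes what the subtree receives from the rest of the base, and $Y$ describes what it supplies. A *partial solution* consists of weights in $\Theta$ on $E_\tau$ and a set $J\subseteq E_\tau$. It *fits* the state if
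$$|J|+|X|=\dim V_\tau,\qquad E_\tau\preceq J\cup X,\qquad Y\preceq J.\tag{2}$$
The root has only the empty state. The solutions that fit it are the feasible solutions of (AP).

A *transition* at an inner node consists of states $(X,Y)$, $(X_1,Y_1)$, $(X_2,Y_2)$ at the node and its children such that

- (T1) the families $X,Y_1,Y_2$ together form a basis $Z$ of $D_\tau$;
- (T2) $X_1\preceq X\cup Y_2$, $\ X_2\preceq X\cup Y_1$ and $Y\preceq Y_1\cup Y_2$;
- (T3) the weight of each member of $X_1$, $X_2$ and $Y$ is the least weight that occurs in its expansion in $Z$.

**Algorithm 1** (Solve (AP))

1. *For each leaf and each state, store a best partial solution that fits, if there is one.*
2. *Visit the inner nodes from the bottom up. For each transition whose two child states have stored solutions, form the union of these solutions. For each state keep the best union.*
3. *Return the solution stored at the root.*

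**Theorem 2** *Given a decomposition of width $t$, Algorithm 1 solves (AP) with $2^{\mathcal O(t^2)}p^tn+\mathcal O(n^4+p^2n)$ arithmetic operations.*

*Proof* First we show that every stored solution fits its state. Consider a transition and fitting solutions $J_1,J_2$ at the children, and let $J=J_1\cup J_2$. Then
$$E_1\preceq J_1\cup X_1\preceq J_1\cup X\cup Y_2\preceq J\cup X,$$
and the same holds for $E_2$. Also $Y\preceq Y_1\cup Y_2\preceq J$. Finally, $|J_i|=\dim V_i-\dim B_i+|Y_i|$. With (T1) and (1) this gives
$$|J|+|X|=\dim V_1+\dim V_2-\dim(B_1\cap B_2)=\dim V_\tau .$$

Next let $(y,I)$ be feasible for (AP). We assign a state to every node so that the restrictions of $(y,I)$ fit and every inner node carries a transition. By induction, the returned solution is then at least as good as $(y,I)$.

For $v\in\operatorname{span}E$ let $\nu(v)$ be the least weight that occurs in the expansion of $v$ in $I$, with $\nu(0)=\infty$. The sets $\{v:\nu(v)\ge\theta\}$ form a chain of subspaces. So every subspace $U$ has an *adapted* basis, meaning one that contains a basis of $\{v\in U:\nu(v)\ge\theta\}$ for every $\theta$. Put
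$$U_\tau=B_\tau\cap\operatorname{span}(I\cap E_\tau),\qquad U'_\tau=B_\tau\cap\operatorname{span}(I\setminus E_\tau).$$
Let $Y_\tau$ and $X_\tau$ be adapted bases of $U_\tau$ and $U'_\tau$, respectively, weighted by $\nu$.

Split the expansion of a vector $v$ into its part on $I\cap E_\tau$ and its part on $I\setminus E_\tau$. Each part equals $v$ minus the other. Therefore:

($*$) If $v\in V_\tau$, the second part lies in $U'_\tau$. If $v\in\operatorname{span}(E\setminus E_\tau)$, the first part lies in $U_\tau$.

It follows that $B_\tau=U_\tau\oplus U'_\tau$ and $V_\tau=\operatorname{span}(I\cap E_\tau)\oplus U'_\tau$. Moreover, both parts of an element $q\in E_\tau$ have $\nu$-value at least $y_q$. Thus $(X_\tau,Y_\tau)$ is a state, and (2) holds with $J=I\cap E_\tau$.

At an inner node split $v\in B_1$ into its parts on $I\cap E_1$, $I\cap E_2$ and $I\setminus E_\tau$. Applying ($*$) at the two children and at $\tau$ shows that these parts lie in $U_1$, $U_2$ and $U'_\tau$. The same is true for $v\in B_2$. With (1) we obtain $D_\tau=U_1\oplus U_2\oplus U'_\tau$, which is (T1).

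The $\nu$-value of a vector is the least $\nu$-value of its three parts. So $Z$ is an adapted basis of $D_\tau$, and this gives (T3). For the members of $X_1$, $X_2$ and $Y_\tau$ the first, second and third part vanishes, respectively. This gives (T2).

It remains to count operations. A transition involves at most $3t$ vectors of $D_\tau$, which can be chosen in $2^{\mathcal O(t^2)}$ ways. By (T3), all its weights are determined by the at most $t$ weights of $Z$. Each leaf takes $\mathcal O(p^2)$ operations. All the subspaces are computed with $\mathcal O(n)$ Gaussian eliminations. □

**Corollary 2** *Let a representation over $\mathbb F$ and a decomposition of width $t$ be given, and let $w^F$ take $p$ distinct values. For any $E^-$,*

1. *GLOBAL can be solved with $2^{\mathcal O(t^2)}p^tn+\mathcal O(n^4)$ operations;*
2. *LOCAL can be solved with $2^{\mathcal O(t^2)}n^{\mathcal O(1)}$ operations.*

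*For graphs of fixed treewidth $t\ge3$, GLOBAL takes $\mathcal O(n^{t+1})$ operations.*

*Proof* For GLOBAL take $\Theta$ from Lemma 2 and $g_e(\theta,i)=iw^L_e-c_e|\theta-w^F_e|$, with the value $-\infty$ for inadmissible $\theta$. For fixed $t$, a tree decomposition of a graph is found in linear time (Bodlaender 1996).

For LOCAL, the condition of Theorem 1 can be tested separately in each summand of $\mathcal M(x)$, since $d=0$ may be used in the others. Each summand is a minor of $\mathcal M$. Taking minors does not increase the connectivities $\dim B_\tau$, so the induced decomposition has width at most $2t$.

Choose $K>0$ such that all $Kw^L_e$ are integer multiples of $3c(E)$. Solve (AP) in the summand with $\Theta=\{-1,0,1\}$ and $g_e(\delta,i)=iKw^L_e-\sigma_e(\delta)$. An optimal solution has a $w^L$-maximum base and, subject to this, minimizes $\sigma$. We check whether that minimum is negative. □

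## 5 Lower bounds

### 5.1 Planar graphs

Example 1 shows that the weights of the leader can forbid a path to visit both ends of an edge. Paths with forbidden pairs go back to Gabow et al. (1976), and related problems on induced paths were studied by Fellows et al. (1995). We need a version in which the pairs are edges of the planar graph, and we prove it directly.

**Theorem 3** *Consider matroids of planar graphs for which all weights of the follower but one are equal, $w^L$ takes three values, and all data are integers of polynomial magnitude. For these instances*

1. *LOCAL is coNP-complete, both for $|E^-|=1$ and for $E^-=E$;*
2. *GLOBAL is NP-hard for $E^-=\emptyset$.*

*Proof* We reduce from planar monotone 3-SAT, which is NP-complete (de Berg and Khosravi 2012). The input includes a plane drawing of the variable–clause incidence graph. The variables lie on a line, the positive clauses on one side of it and the negative clauses on the other. We use only that the positive occurrences of each variable are consecutive around it. By repeating literals we may assume that every clause has three.

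We build a plane graph with blue and red edges, in which the red edges form a matching. A blue path is *good* if it does not contain both ends of any red edge. There are three gadgets, each with an entry and an exit.

- A *switch* consists of two blue paths of length two from the entry to the exit.
- A *variable gadget* consists of two internally disjoint blue paths from the entry to the exit. One has an inner vertex, called a port, for each positive occurrence. The other has a port for each negative occurrence.
- A *clause gadget* contains two switches in series, with inner vertices $u_1,u_1'$ and $u_2,u_2'$, and the red edge $u_1'u_2'$. It also contains a blue path of length two from the entry to the exit through a vertex $u_3$. Its ports are $u_1,u_2,u_3$.

Draw the clause gadget with $u_1,u_2$ on top, the red edge below the switches, and $u_3$ at the bottom. Then its entry, exit and ports lie on the outer face. Every good path through it visits a port, and each port can be the only one visited.

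Take a straight-line drawing of the given embedding in which the vertices have distinct abscissas, with repeated edges drawn side by side. Pass a simple polygonal curve through all vertices from left to right. Let it start at a point $s$ to the left of the drawing and end at a point $s'$ to its right. After a perturbation it crosses the edges transversally, in polynomially many points.

Replace every vertex by its gadget, attach the incidence edges to the ports, and colour these edges red. In a thin annulus around the gadget, lead the two pieces of the curve to the entry and to the exit. This can be done by disjoint arcs, with a bounded number of new crossings per port.

Now replace each crossing of the curve with a red edge by a switch on the curve. The two halves of the red edge end at the two inner vertices of the switch. The remaining pieces of the curve become blue edges. Finally, add an uncoloured edge $q=ss'$ around the drawing.

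The resulting graph is planar, and every blue $s$–$s'$ path traverses all gadgets. Each occurrence of a variable has become a chain of red edges
$$v\alpha_1,\ \beta_1\alpha_2,\ \dots,\ \beta_l u .$$
Here $v$ is a variable port, $u$ is a clause port, and $\alpha_j,\beta_j$ are the inner vertices of a switch. A good $s$–$s'$ path that visits $v$ must visit $\beta_1,\dots,\beta_l$, and so it avoids $u$. Conversely, suppose that at most one of $v,u$ is visited. Then the switches can be passed without conflict: use all $\beta_j$ if $v$ is visited, and all $\alpha_j$ otherwise.

Declare a literal false if the path uses its side of the variable gadget. By the preceding observations, a good $s$–$s'$ path exists if and only if the formula is satisfiable.

Let $b$ be the number of blue edges. Put $c=1$ on the blue edges, and $c=b+1$ on the red edges and on $q$. Put $w^L=2c(E)$ on the red edges, $w^L=c(E)$ on the blue edges, and $w^L_q=0$. The $w^L$-maximum trees are those that contain all red edges and avoid $q$. So $H=\{q\}$ defines a two-level instance.

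A blue path is preferred exactly if it forms a forest together with the red matching, that is, if it is good. Hence $\mu<c_q$ if and only if the formula is satisfiable. Both claims follow from Corollary 1 and Remark 1. □

We can now locate the boundary of tractability.

**Theorem 4** *Let $\mathcal C$ be a minor-closed class of matroids representable over a fixed finite field $\mathbb F$, with inputs given by matrices over $\mathbb F$.*

1. *If $\mathcal C$ omits the matroid of some planar graph, then LOCAL and GLOBAL are solvable in polynomial time on $\mathcal C$, for arbitrary $E^-$.*
2. *Otherwise, on $\mathcal C$, LOCAL with $|E^-|=1$ is coNP-complete and GLOBAL with $E^-=\emptyset$ is NP-hard.*

*Proof* For every planar graph, the $\mathbb F$-representable matroids that do not have its matroid as a minor have bounded branch-width (Geelen et al. 2007). For a fixed bound, a corresponding decomposition of an $\mathbb F$-represented matroid can be found in polynomial time (Hliněný and Oum 2008). So Corollary 2 gives the first part. The second part is Theorem 3, since signed incidence matrices represent graphic matroids over every field. □

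### 5.2 Independence queries

Without a finite field, bounded branch-width does not help. We use the hidden set argument of Jensen and Korte (1982). The matroids are restrictions of spikes, whose connection with subset sums is known (see Hliněný 2007).

**Theorem 5** *Let $n=2m+1\ge3$, and let the matroid be given by an independence oracle. LOCAL with $|E^-|=1$ and GLOBAL with $E^-=\emptyset$ each require $2^m$ queries in the worst case. Randomized algorithms with error probability at most $1/3$ require $2^m/3$ queries in expectation. This holds even for matroids of branch-width at most three that are representable over $\mathbb Q$.*

*Proof* Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb Q^{m+1}$. For $T\in\{-1,0,\dots,2^m-1\}$ let $\mathcal M_T$ consist of the vectors
$$a_i=e_i,\quad b_i=e_i+2^{i-1}e_0\quad(i=1,\dots,m),\qquad q=Te_0+e_1+\dots+e_m .$$
Form a decomposition that joins the pairs $\{a_i,b_i\}$ one after another and adds $q$ last. For the union of the pairs with indices in a set $J$, the space $B_\tau$ lies in the span of $e_0$ and $\sum_{i\in J}e_i$. So the branch-width is at most three.

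An independent set $S\not\ni q$ that spans $q$ must meet every pair. If $|S|=m+1$, it spans the whole space. If it has one element from each pair, it spans $q$ exactly if $\sum_{b_i\in S}2^{i-1}=T$. Thus for $T\ge0$ the oracles of $\mathcal M_T$ and $\mathcal M_{-1}$ differ on a single set, and these $2^m$ sets are distinct.

Take $H=\{q\}$, $c_q=m+1$ and $w^L_q=0$. On all other elements take $c=1$ and $w^L=c(E)$. Then $\mu=m+1$ for $T=-1$, and $\mu=m$ otherwise. By Corollary 1, a correct answer to either task distinguishes $\mathcal M_{-1}$ from every other $\mathcal M_T$. On $\mathcal M_{-1}$, each of the $2^m$ sets must therefore be queried. A randomized algorithm must query each of them with probability at least $1/3$. □

### 5.3 The exponent for global solutions

In Corollary 2 the degree of the polynomial is constant for LOCAL, but it grows with $t$ for GLOBAL. For graphs we now determine this degree, under SETH, up to an additive two.

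Let a connected graph of *ordinary* edges be given, with $w^F=1$, $w^L=0$ and costs $c$. Add further edges, called *demands*, with integer *levels* $\lambda_q\ge1$. A demand has $w^F_q=1+\lambda_q$, $c_q=1$ and $w^L_q=-\Omega$. Here $\Omega$ exceeds the penalty for raising all ordinary edges by the largest level.

A vector $x\ge0$ on the ordinary edges *serves* a demand $q$ if the ends of $q$ are joined by a path of ordinary edges with $x_e\ge\lambda_q$.

**Lemma 3** *For such an instance with $E^-=\emptyset$, the number $-\max\phi_o$ is the least penalty of a vector that serves all demands.*

*Proof* Suppose that $x$ serves all demands. By Lemma 1, a maximum spanning tree of the ordinary graph is then optimal for the follower, so $\phi_o(x)=-\pi(x)$. In particular $\max\phi_o>-\Omega$. Hence the response to a maximizer contains no demand. By Lemma 1 again, the maximizer serves all demands. □

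The next reduction splits the variables of a formula into blocks, as in Pătraşcu and Williams (2010). It also uses an idea of Bateni et al. (2011) for Steiner forests: a tight budget forces each terminal to attach to exactly one of several roots. In that problem the demands do not count towards the treewidth, whereas here they do. We therefore store the assignment of a whole block in the weight of one edge. A demand can only test this weight from below, and small discounts will supply the test from above.

**Theorem 6** *Let $t\ge4$ and $\varepsilon>0$ be fixed. Unless SETH fails, GLOBAL with $E^-=\emptyset$ cannot be solved in time $\mathcal O(n^{t-1-\varepsilon})$ on graphs with $n$ edges and treewidth at most $t$. This holds even if all numbers have $\mathcal O(\log n)$ bits.*

*Proof* Put $k=t-1$. Consider a CNF formula with $m$ nonempty clauses and $N$ variables, where we may assume that $k$ divides $N$. Split the variables into $k$ equal blocks. Number the assignments of each block by $1,\dots,h$, where $h=2^{N/k}$.

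*Construction.* Take vertices $v_0,\dots,v_k$. For $i=1,\dots,k$ join $v_0$ and $v_i$ by an ordinary edge of cost $m$, called a *spoke*, and by a demand of level $1$. For each clause $C$ take a vertex $z_C$ and a demand $z_Cv_0$ of level $1$.

For each triple $(C,i,a)$ with $1\le i\le k$ and $1\le a\le h$, take a gadget with six new vertices $o,g,s_0,u_0,s_1,u_1$. It has

- the ordinary edges $s_jv_i$, $s_jo$, $u_jv_0$, $u_jo$ and $gu_j$ for $j=0,1$;
- the ordinary edge $z_Cu_0$, provided that assignment $a$ of block $i$ satisfies $C$;
- the demands $s_ju_j$ of level $a+j$ for $j=0,1$, and the demand $go$ of level $1$.

The ordinary edges in this list are the *gadget edges*. They cost $K=3mk(h+1)^2$, except that $s_1v_i$ costs $K-1/(a+1)$.

We call $v_0,\dots,v_k$ and all vertices $o$ *anchors*. The other vertices are *terminals*. Each terminal is an end of exactly one demand and inherits its level. Let $\Lambda$ be the sum of the levels of all terminals.

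To bound the treewidth, eliminate the vertices of each gadget in the order $s_0,s_1,g,u_1,o,u_0$, each time turning the neighbourhood into a clique. Each of them has at most four neighbours when it is removed. Afterwards every $z_C$ has neighbours only among $v_0,\dots,v_k$. So the treewidth is at most $\max\{4,k+1\}=t$. The number of edges is $n=\mathcal O(mkh)$.

We claim that all demands can be served with penalty at most $K\Lambda+km$ if and only if the formula is satisfiable.

*From an assignment to a solution.* Let $(a_1,\dots,a_k)$ satisfy the formula, and raise spoke $i$ by $a_i$. In a gadget, to *open* pair $j$ means to raise $s_jv_i$ and $u_jv_0$ by $a+j$. To *close* it means to raise $s_jo$ and $u_jo$ by $a+j$.

In the gadget $(C,i,a)$, open pair $1$ if $a<a_i$, and open pair $0$ if $a=a_i$. Close all other pairs. Every gadget then has a closed pair $j$; choose one and raise $gu_j$ by $1$. For each clause $C$ choose a block $i$ whose assignment satisfies it, and raise $z_Cu_0$ in the gadget $(C,i,a_i)$ by $1$.

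All demands are served, and every terminal accounts for one gadget edge raised by its level. Each open pair $1$ gives a discount of $1$. The penalty is
$$K\Lambda+\sum_{i=1}^k\big(ma_i-m(a_i-1)\big)=K\Lambda+km .$$

*From a solution to an assignment.* Let $x$ serve all demands with penalty at most $K\Lambda+km$. By rounding down and truncating, we may assume that its entries lie in $\{0,\dots,h+1\}$. Let $a_i\ge1$ be its value on spoke $i$.

For an integer $\theta\ge1$ let $F_\theta$ be the set of gadget edges with $x_e\ge\theta$, and let $T_\theta$ be the set of terminals of level at least $\theta$. Every path that serves a demand contains an anchor, because the ordinary neighbours of $s_j$ are anchors. So $F_\theta$ connects each member of $T_\theta$ to an anchor, and $|F_\theta|\ge|T_\theta|$.

We have $\sum_\theta|T_\theta|=\Lambda$, and the penalty is at least $K\sum_\theta|F_\theta|-mkh(h+1)$. By the choice of $K$, it follows that $|F_\theta|=|T_\theta|$ for every $\theta$. Thus, when all anchors are identified to one vertex, $F_\theta$ becomes a tree on $T_\theta$ and this vertex.

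This has two consequences. First, the component of $F_1$ that contains a given terminal contains exactly one anchor, which we call the anchor of that terminal. Second, each $s_j$ has exactly one raised edge, and this edge is raised by exactly $a+j$. Call pair $j$ *open* if this edge is $s_jv_i$, and *closed* otherwise.

If pair $j$ is closed, then $u_j$ has the anchor $o$, since the $F_1$-component of $o$ meets no spoke. Suppose that the pair is open. For $i\ge1$, the only terminals in the $F_1$-component of $v_i$ are vertices of type $s_0$ or $s_1$. So the path from $s_j$ to $u_j$ uses spoke $i$. Hence $a_i\ge a+j$, and $u_j$ has the anchor $v_0$.

Let $\omega_i$ be the number of gadgets of block $i$ whose pair $1$ is open. Such a gadget has $a<a_i$, so $\omega_i\le m(a_i-1)$. The penalty equals $K\Lambda+\sum_i(ma_i-\omega_i)$. Since it is at most $K\Lambda+km$, we conclude:
$$\text{pair 1 is open in every gadget }(C,i,a)\text{ with }a<a_i.\tag{3}$$

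Now consider a clause $C$. The terminal $z_C$ is connected to $v_0$, so its anchor is $v_0$. It has a raised edge to the vertex $u_0$ of some gadget $(C,i,a)$, where assignment $a$ of block $i$ satisfies $C$. This $u_0$ has the anchor $v_0$. Hence pair $0$ is open, and $a_i\ge a$.

The vertex $g$ of the same gadget has the anchor $o$, so its raised edge must lead to $u_1$. Thus pair $1$ is closed, and (3) gives $a_i\le a$. Therefore $a_i=a$. Give each block $i$ with $a_i\le h$ the assignment $a_i$, and give the other blocks any assignment. Then every clause is satisfied, which proves the claim.

Finally, assume without loss of generality that $\varepsilon<1$. By Lemma 3, an algorithm with running time $\mathcal O(n^{k-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/k)N}(m+N)^{\mathcal O(1)}$. This contradicts SETH. □

### 5.4 The dependence on the width

It remains to justify the factor $2^{\mathcal O(t^2)}$. We encode $k^2$ Boolean variables in a subspace of a space of dimension $2k$. Bergougnoux et al. (2023) use an encoding of this kind for graph problems parameterized by rank-width.

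**Theorem 7** *Unless ETH fails, neither LOCAL (with $E^-$ part of the input) nor GLOBAL with $E^-=\emptyset$ can be solved in time $2^{o(t^2)}n^{\mathcal O(1)}$ on binary matroids given with a decomposition of width $t$. This holds even if $w^F$ takes only two values.*

*Proof* Take a 3-CNF formula with nonempty clauses and $k^2$ variables, $k\ge2$. Split the variables into $k$ blocks of size $k$. For each block add the clause $\xi\vee\neg\xi$ for one of its variables $\xi$. Let $m$ be the resulting number of clauses.

We work over $\mathrm{GF}(2)$. To the space $\mathrm{GF}(2)^k$ of block assignments adjoin independent vectors $e_1,\dots,e_k$, a vector $g$, and a vector $z_C$ for every clause. For an assignment $\alpha$ of block $i$ put $u_{i\alpha}=e_i+\alpha$. The elements of the matroid are

- the vector $g$, with cost $(k+1)(m-1)$;
- all vectors $u_{i\alpha}$, with cost $1$;
- the vectors $z_C+u_{i\alpha}$ for which the assignment $\alpha$ of block $i$ makes a literal of $C$ true, with cost $1$;
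- the vectors $z_C+g$, with cost $k+2$. These form the set $H$.

Put $w^L=0$ on $H$ and $w^L=c(E)$ elsewhere. Since $E\setminus H$ spans $E$, this defines a two-level instance. Its preferred sets are the independent subsets of $E\setminus H$.

Form a decomposition that adds one element at a time and keeps the elements of each clause consecutive. Every $D_\tau$ lies in the span of $\mathrm{GF}(2)^k$, $e_1,\dots,e_k$, $g$ and a single $z_C$. So the width is at most $2k+2$. Also $n=\mathcal O(m2^k)$.

We claim that the formula is satisfiable if and only if some preferred set $S$ with $|S|\le m+k+1$ spans $H$. Given a satisfying assignment $(\alpha_1,\dots,\alpha_k)$, take $g$, all $u_{i\alpha_i}$, and one element $z_C+u_{i\alpha_i}$ for each clause.

Conversely, such a set $S$ contains $g$, and $S\setminus\{g\}$ spans every $z_C$. Delete the coordinates $z_C$ from the span of $S\setminus\{g\}$. The resulting space $U$ has dimension at most $k$. For each clause $C$, the set $S$ contains some $z_C+u_{i\alpha}$, and so $u_{i\alpha}\in U$.

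The added clauses give a vector $u_{i\alpha_i}\in U$ for every $i$. These $k$ vectors form a basis of $U$. Hence $u_{i\alpha}\in U$ implies $\alpha=\alpha_i$, and $(\alpha_1,\dots,\alpha_k)$ satisfies all clauses. This proves the claim.

Thus the formula is satisfiable exactly if $\mu\le c_g+m+k$. By Corollary 1, a solution of GLOBAL decides this.

For LOCAL take $E^-=H$ and the point $x^H$. A preferred set $S$ that spans exactly $j\ge1$ members of $H$ contains $g$ and an element for each of the $j$ clauses. So $|S|=1+j+l$ with $l\ge0$, and
$$c(H\cap\operatorname{cl}S)-c(S)=(k+1)(j-m+1)-l .$$
This is positive exactly if $j=m$ and $l\le k$. By Corollary 1 and the claim, $x^H$ is locally optimal if and only if the formula is unsatisfiable.

An algorithm with the stated running time for either task would therefore solve 3-SAT with $k^2$ variables in time $2^{o(k^2)}$. □

## 6 Conclusions

Both restrictions in Fanghänel's theorem are essential. Already for planar graphs, global optimization is NP-hard, and one weight that may be lowered makes the local test coNP-complete. Unless P = NP, the minor-closed classes over a fixed finite field on which either restriction can be removed are exactly those that omit a planar graphic matroid.

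On these classes the two tasks behave differently. For binary matroids the local test takes time $2^{\mathcal O(t^2)}n^{\mathcal O(1)}$, and under ETH the order $t^2$ is optimal. For global solutions on graphs of treewidth $t\ge4$, the best exponent of $n$ lies between $t-1$ and $t+1$ under SETH. Its exact value remains open.
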